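# When do learned reserve prices pay against Stackelberg buyers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller runs second price auctions without reserve for a fraction $\alpha$ of the time, and then sets each bidder's reserve to the monopoly price of his bid distribution. In the known equilibria of this game, bidders use a restricted class of strategies and the seller does at least as well as with no reserve. We show that this fails once the restriction is lifted. Symmetric equilibria always exist and are never pure. Learning strictly lowers revenue when exploration is short, and strictly raises it when exploration is long. With $K$ bidders, we locate the transition with its exact asymptotic constant: learning pays only if the exploitation phase is exponentially short in $K$. For uniform values the threshold is $1-\alpha\sim K2^{-K-2}$.

## Introduction

A seller who knows the value distribution can raise her revenue with a reserve price [1]. If she has to learn it from bids, patient buyers can manipulate what she learns [2]; see [3] for a survey.

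Calauzènes, Nedelec, Perchet and El Karoui [4] model this as a two-stage game in which each bidder commits to one bidding function. Among *thresholded* strategies, they find two symmetric equilibria. For short exploration, the bidders cancel the reserves and the seller earns exactly the Vickrey revenue, that of the second price auction without reserve. For long exploration, they bid truthfully and she earns more. The equality with the Vickrey revenue had been found without an exploration phase in [5, 6], and for the Myerson auction in [5, 7]. These results suggest that a seller risks nothing by learning monopoly reserves.

Nothing forces bidders to use these strategies, however. Without an exploration phase, and for eager reserves, Tang and Zeng describe the unrestricted best response and show that there is no symmetric pure equilibrium [5, Theorems 6.4 and 6.5]. They then restrict bidders to regular distributions. They also bound the revenue of other reserve rules by the Vickrey revenue. Hummel [8] shows, in a different model, that a seller may prefer to commit not to learn. To our knowledge, no equilibrium of the unrestricted game has been obtained for any length of exploration. We answer three questions.

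1. Does the two-stage game have an equilibrium when bidders choose their strategies freely?
2. Can learning monopoly reserves leave the seller strictly worse off than having no reserve?
3. How long must she explore for learning to pay?

## 1 Framework and contributions

There are $K\ge2$ bidders with i.i.d. values of distribution $F$ on $[0,1]$. We write $S=1-F$. We assume that the density $f$ is positive and $C^1$ on $[0,1]$, and that the virtual value $\psi(x)=x-S(x)/f(x)$ satisfies $\psi'>0$. The revenue curve $\pi(x)=xS(x)$ is maximized at the monopoly price $p$. The monopoly revenue is $m=\pi(p)<p$.

**Two-stage process with commitment [4].** A strategy is any nondecreasing map $\beta:[0,1]\to[0,\infty)$, up to null sets. Monotonicity costs nothing, since rearranging bids preserves their distribution and can only increase the value won. The reserve price of $\beta$ is the smallest maximizer of $y\,\mathbb P(\beta(X)\ge y)$.

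1. *Exploration*, with weight $\alpha\in[0,1)$: a second price auction without reserve.
2. *Exploitation*, with weight $\eta=1-\alpha$: a lazy second price auction. The highest bidder wins if his bid is at least his reserve. He pays the larger of this reserve and the second bid.

Ties are broken by a uniformly random order. Utilities and the seller's revenue $\mathrm{Rev}$ are weighted sums over the two stages. In a mixed strategy, a bidder privately draws $\beta$ once and keeps it throughout. His reserve is that of the drawn $\beta$.

Let $V_K=\mathbb E\,\psi(\max_iX_i)$ be the Vickrey revenue. The optimal auction for known $F$ earns $V_K+\Delta_K$ [1], where
$$\Delta_K=\mathbb E\,\big(-\psi(\max_i X_i)\big)^+=K\int_0^p\pi'(y)F(y)^{K-1}dy .$$
We say that learning *hurts* at $\alpha$ if $\mathrm{Rev}<V_K$ in every symmetric equilibrium. It *helps* if $\mathrm{Rev}>V_K$ in every symmetric equilibrium.

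Section 2 proves that symmetric equilibria exist and describes them. Section 3 shows that both regimes occur for every $F$ and $K$, and finds the transition between them for large $K$.

## 2 Understanding the unrestricted game

The relevant strategies have two parameters: a reserve price $r$ and the probability $q$ of clearing it. Define the compact set of *actions*
$$A=\{(r,q):\ 0\le r\le p,\ \ S(r)\le q\le1,\ \ rq\le m\}.$$
For $a=(r,q)\in A$, let $R=rq$, let $x_0=S^{-1}(q)\le r$ be the reserve value, and set
$$\beta_a(x)=\begin{cases}x&\text{if }x<x_0,\\ \min\{\max(x,r),\,R/S(x)\}&\text{if }x\ge x_0.\end{cases}$$
The values in $[x_0,r]$ are pooled at the bid $r$. Higher values are shaded just enough to make $r$ the reserve price. Truthful bidding is $(p,S(p))$, and the zero bid is $(0,1)$. The actions with $q=1$ are the best responses of [5]. The truthful segment below $x_0$ is the idea of [4, Theorem 1].

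**Theorem 1.** *For every $K\ge2$ and $\alpha\in[0,1)$, there is a symmetric Nash equilibrium. Every symmetric equilibrium is a lottery over $\{\beta_a:a\in A\}$, and none is pure.*

The proof is in Appendix A. In particular, neither equilibrium of [4] survives in the unrestricted game.

The reason for mixing is simple. Pooling always pays, because it lowers the reserve. But pooled values lose money when they win, so each bidder wants his pool just below those of his rivals. This undercutting forces randomization, as in Varian's model of sales [9].

## 3 Revenue of the seller at equilibrium

### 3.1 A Myerson inequality for committed bidders

A committed bidder does not optimize value by value, so Myerson's payment formula need not hold with his true virtual value. One half of it does.

**Lemma 1.** *Let $\beta$ be a best response to any strategies of the other bidders. Let $\chi(x)$ be the probability, weighted over the two stages, that value $x$ gets the item. Then the bidder's expected payment is at most $\mathbb E[\psi(X)\chi(X)]$. Equality holds if $\beta=\beta_a$ with $x_0>0$.*

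The proof is in Appendix B.1. The item is always sold in the first stage, so every equilibrium satisfies
$$\mathrm{Rev}\le V_K+\eta\Delta_K.\tag{1}$$

### 3.2 Short and long exploration

**Theorem 2.** *Fix $F$ and $K\ge2$.*

*(a) For $\alpha=0$, every Nash equilibrium, symmetric or not, has $\mathrm{Rev}<V_K$. If the hazard rate $f/S$ is strictly increasing, the bidders' total utility is also strictly higher than in the Vickrey auction.*

*(b) There are $0<\alpha_-\le\alpha_+<1$ such that learning hurts for $\alpha<\alpha_-$ and helps for $\alpha_+<\alpha<1$.*

The proof is in Appendix B.2. For $\alpha=0$, all bids clear their reserves in a symmetric equilibrium. These equilibria are therefore also equilibria of the eager game of [5], with the same revenue.

**Numerical application.** Take two uniform bidders and $\alpha=0$. Truthful bidding would give revenue $5/12$, and the thresholded equilibrium gives $V_2=1/3$. Appendix B.3 proves that every symmetric equilibrium gives less than $0.3032$. Learning thus costs more than 9% of the Vickrey revenue.

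### 3.3 Phase transition in the length of exploration

Define
$$\Lambda_K=F(m)^{K-1}\int_0^mF(x)\,dx,\qquad T_K=\frac{p\,F(p)^K}{K},\qquad \eta_K=\frac{\Lambda_K}{T_K}.$$
Asymptotically, $\Lambda_K$ is what a bidder loses by pooling all his low values at $m$, and $\eta T_K$ is what he loses by accepting the reserve $p$. Since $m<p$, the ratio $\eta_K$ is exponentially small.

**Theorem 3.** *Fix $F$ and $\varepsilon\in(0,1)$, and let $K\to\infty$. The following hold uniformly over $\alpha$ and over symmetric equilibria.*

*(a) If $1-\alpha\ge(1+\varepsilon)\eta_K$, all reserve prices tend to $m$ and learning hurts:*
$$V_K-\mathrm{Rev}=\big(F(m)^{3/5}F(p)^{2/5}+o(1)\big)^K .$$

*(b) If $1-\alpha\le(1-\varepsilon)\eta_K$, all reserve prices tend to $p$ and learning helps:*
$$\mathrm{Rev}-V_K=(1+o(1))(1-\alpha)\Delta_K .$$

The proof is in Appendix C. Together with (1), the theorem gives the value of the seller's exploration problem. Taking the supremum over $\alpha$ and symmetric equilibria,
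$$\sup\frac{\mathrm{Rev}-V_K}{\Delta_K}\sim\eta_K .$$
For uniform values, she can therefore keep only a fraction $\eta_K=K2^{-K-2}$ of the gain of the optimal auction.

The two sides of the transition are very unequal. Her best gain $\eta_K\Delta_K$ is of order $F(m)^K$. If she exploits twice as long, she suffers a loss that is exponentially larger than this gain.

## 4 Conclusion

The Vickrey revenue is not a floor for a seller who learns monopoly reserves. Unrestricted bidders undercut each other's reserves, and the shading this requires takes revenue strictly below it. In large markets only an exponentially short exploitation phase prevents this.

We have not shown that the symmetric equilibrium is unique, or that revenue crosses $V_K$ only once for fixed $K$. For asymmetric equilibria with $\alpha>0$, we prove only the bound (1).

## References

[1] R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.

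[2] K. Amin, A. Rostamizadeh, U. Syed. Learning prices for repeated auctions with strategic buyers. *NIPS*, 2013.

[3] T. Nedelec, C. Calauzènes, N. El Karoui, V. Perchet. Learning in repeated auctions. arXiv:2011.09365.

[4] C. Calauzènes, T. Nedelec, V. Perchet, N. El Karoui. Robust Stackelberg buyers in repeated auctions. arXiv:1905.13031.

[5] P. Tang, Y. Zeng. The price of prior dependence in auctions. *EC*, 2018. Theorem numbers refer to arXiv:1606.02409.

[6] T. Nedelec, M. Abeille, C. Calauzènes, B. Heymann, V. Perchet, N. El Karoui. Thresholding at the monopoly price. arXiv:1808.06979.

[7] M. Abeille, C. Calauzènes, N. El Karoui, T. Nedelec, V. Perchet. Explicit shading strategies for repeated truthful auctions. arXiv:1805.00256.

[8] P. Hummel. Reserve prices in repeated auctions. *Int. J. Game Theory*, 2018.

[9] H. Varian. A model of sales. *Amer. Econ. Rev.*, 1980.

[10] P. Dasgupta, E. Maskin. The existence of equilibrium in discontinuous economic games, I. *Rev. Econ. Stud.*, 1986.

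[11] P. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. *Econometrica*, 1999.

[12] J. Nash. Non-cooperative games. *Ann. Math.*, 1951.

[13] J. Bulow, P. Klemperer. Auctions versus negotiations. *Amer. Econ. Rev.*, 1996.

## A Proof of Theorem 1

**Notation.** The constants $c,C>0$, and those implicit in $\asymp$, depend only on $F$. Let $\mu=\mathbb EX$, $v=S^{-1}$ and $\rho(t)=tv(t)$. Then $\rho$ is $C^2$ and concave, with $\rho'=\psi\circ v$. Since $\pi'=-f\psi$, we have $m-\pi(y)\asymp(y-p)^2$.

A bidder whose top fraction $t$ of values buys at price $y$ earns
$$w(t,y)=\int_0^t(v(\tau)-y)\,d\tau .$$
This is strictly concave in $t$, with maximum $w^*(y)=\mathbb E(X-y)^+$ at $t=S(y)$. On $[0,1]^2$,
$$w^*(y)-w(t,y)\asymp(t-S(y))^2.\tag{2}$$
Let $w_R(y)=\max\{w(t,y):ty\le R\}$. This function is nonincreasing in $y$, and the maximum is attained only at $t=\min(S(y),R/y)$.

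For $a\in A$ with $r>0$,
$$s_a(y):=\mathbb P(\beta_a(X)>y)=\begin{cases}\max(S(y),q)&y<r,\\ \min(S(y),R/y)&y\ge r.\end{cases}\tag{3}$$
Hence $y\,\mathbb P(\beta_a(X)\ge y)$ is less than $R$ for $y<r$, equal to $R$ at $r$, and at most $R$ afterwards. So the reserve of $\beta_a$ is indeed $r$.

We write $G$ for the distribution of the highest competing bid. In a symmetric profile $\sigma$, we have $G=\bar F^{K-1}$, where $\bar F$ is the bid distribution averaged over $\sigma$.

### A.1 Deriving the best responses

Let $\beta$ be any strategy, with reserve $r$, and put $q=\mathbb P(\beta(X)\ge r)$ and $R=rq$. Condition on the highest competing bid $y$ and on whether the bidder loses or wins ties. Accordingly, let $t$ be $\mathbb P(\beta(X)>y)$ or $\mathbb P(\beta(X)\ge y)$. His utility is
$$u_\beta(y,t)=\begin{cases}\alpha w(t,y)+\eta w(q,r)&y<r,\\ w(t,y)&y\ge r.\end{cases}$$
We always have $ty\le R$, and $t\ge q$ when $y<r$. In particular $u_\beta(y,t)\le w_R(y)$.

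For an action with $r>0$, let $u_a(y)=u_{\beta_a}(y,s_a(y))$ be its utility when it loses ties. For any $G$, the value $\int u_a\,dG$ is a limit of utilities of actions that tie with probability zero. If $q=S(r)$, take $a$ itself, whose bids have no atom. Otherwise take $(r',q)$ with $r'\uparrow r$ avoiding the atoms of $G$.

**Lemma 2.** *If $\beta$ has $R>0$, there is an action $a$ with positive reserve such that $u_\beta(y,t)\le u_a(y)$ for all $y$ and both choices of $t$. Equality requires $t=s_a(y)$.*

*If $\alpha=0$, then $a=(\min(R,m),1)$. If moreover $q<1$, the inequality is strict for all $y<r$.*

*Proof.* Let $R'=\min(R,m)$, so that $\min(S(y),R'/y)=\min(S(y),R/y)$.

Suppose $\alpha=0$ and take $a=(R',1)$. Note that $R'\le r$.

- For $y\ge r$, we have $u_a(y)=w_R(y)$, which gives the claim.
- For $R'\le y<r$, we have $u_a(y)=w_R(y)\ge w(q,y)>w(q,r)$.
- For $y<R'$, we have $u_a(y)=\mu-R'\ge w(q,r)$. Equality requires $q=1$, and then $t=1=s_a(y)$.

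Now suppose $\alpha>0$, and let $z\in(0,p]$ solve $\pi(z)=R'$.

If $r\ge z$, take $a=(z,S(z))$. Then $s_a(y)=\min(S(y),R/y)$ for all $y$, which settles the first stage and the equality case. In the second stage $a$ earns $w_R(\max(y,z))$, while $\beta$ earns at most $w_R(\max(y,r))$.

If $r<z$, take $a=(r,q')$ with $q'=R'/r\in(S(r),q]$. For $y\ge r$, we have $u_a(y)=w_R(y)$. For $y<r$, the point $s_a(y)$ is the unique maximizer of $w(\cdot,y)$ on $[q',1]$, which contains $t$. Finally $w(q',r)\ge w(q,r)$. ∎

**Lemma 3.** *In a symmetric equilibrium $\sigma$, the distribution $\bar F$ has no atom. Almost every $\beta$ equals $\beta_a$ for the action $a$ of Lemma 2.*

*Proof.* If the zero strategy had positive probability, then $G(0)>0$. It would earn $\mu G(0)/K$, while a small constant bid $h$ earns at least $(\mu-h)G(0)$. So $R>0$ almost surely.

Almost every $\beta$ is a best response, so it earns at least $\int u_a\,dG$. Ties are won and lost with probability at least $1/K$ each. Lemma 2 therefore gives
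$$\mathbb P(\beta(X)\ge y)=\mathbb P(\beta(X)>y)=s_a(y)\quad\text{for }G\text{-almost every }y.$$
An atom of $\bar F$ would be an atom of $G$ and would violate the first equality. So $\bar F$ is continuous, and it has the same null sets as $G$.

By Fubini, there is a set $E$ of full $\bar F$-measure at each point of which the second equality holds $\sigma$-almost surely. Given any $y$ and $h>0$, choose $y_1\le y\le y_2$ in $E\cup\{\pm\infty\}$ with $\bar F(y_2)-\bar F(y_1)<h$. By monotonicity, $\mathbb E_\sigma|\mathbb P(\beta(X)>y)-s_a(y)|<h$. So $\beta$ and $\beta_a$ almost surely have the same bid distribution. Both are nondecreasing, so they coincide. ∎

### A.2 Existence of the equilibrium

We approximate by finite games and rule out ties in the limit, in the spirit of [10, 11].

**Lemma 4.** *Let $\alpha_n\to\alpha<1$, and let closed sets $A_n\subseteq A$ converge to $A$ in Hausdorff distance. Let $\sigma_n$ be a symmetric equilibrium of the game with parameter $\alpha_n$ restricted to $A_n$. If $\sigma_n\to\sigma$ weakly, then $\sigma$ is an equilibrium of the unrestricted game with parameter $\alpha$, and the revenues converge.*

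*Proof.* Let $U_n$ be the equilibrium utility under $\sigma_n$, and let $G$ correspond to $\sigma$. Put $\bar U(a)=\int u_a\,dG$ for $r>0$, and $\bar U(0,1)=\mu G(0)$.

By Skorokhod's theorem, we may draw actions $a_i^n\to a_i$ almost surely, independently across bidders. Almost surely $X_i\notin\{x_0(a_i),1\}$. Then bids and reserves converge, and whether bidder $i$ clears his reserve is eventually constant. So outcomes converge unless the limit has a tie for the highest bid.

Apply the same reasoning to a deviation in $A_n$ that converges to an action with no ties against $G$. Every $\bar U(a)$ is a limit of utilities of such actions; for $(0,1)$, use $(h,1)$ with $h\downarrow0$. Hence
$$\liminf U_n\ge\sup_A\bar U.\tag{4}$$

Let $H_i^n$ be the realized utility of bidder $i$. Let $\bar H_i$ be his utility in the limit profile if he loses ties when $r_i>0$ and wins them when $r_i=0$. This is the outcome he prefers: if $r_i>0$, he almost surely ties only at the bid $r_i$ and with a value $X_i<r_i$. Thus $\limsup H_i^n\le\bar H_i$, and Fatou's lemma gives
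$$\limsup U_n\le\int\bar U\,d\sigma.\tag{5}$$

Suppose $\bar F$ has an atom $y$. With positive probability all $K$ limit bids equal $y$. On this event exactly one bidder wins for all large $n$, so $\limsup\sum_iH_i^n\le\max_iX_i-y$. If $y>0$, this is negative, while $\sum_i\bar H_i=0$. If $y=0$, it is less than $\sum_i\bar H_i=\sum_iX_i$. In both cases (5) is strict, which contradicts (4).

So the limit has no ties. Revenues converge and $\bar U$ is the true utility. By (4) and (5), $\sigma$-almost every action is optimal in $A$. By Lemma 2, it is optimal among all strategies. ∎

Every finite symmetric game has a symmetric mixed equilibrium [12]. Taking finite sets $A_n$ and a weakly convergent subsequence proves existence.

### A.3 Regret, and absence of a pure equilibrium

Fix a symmetric equilibrium $\sigma$. Since $G$ is continuous, the utility $U(a)$ is continuous on $A$. Every action in the support of $\sigma$ is therefore a best response. By (3),
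$$\bar F(y)\ge F(y)\ \text{ for }y\ge p,\qquad \bar F(y)\le\max\big(F(y),\,1-\underline R/y\big)\ \text{ for }y>0,\tag{6}$$
where $\underline R$ is the minimum of $R$ on the support. We have $\underline R>0$, because $(0,1)$ earns zero and truthful bidding earns at least $G(p)w^*(p)>0$.

Define the regret $L(a)=\int w^*dG-U(a)$. For $y<r$ we have $w(s_a(y),y)-w(q,r)=\int_y^rs_a$. Therefore
$$L(a)=\ell(a)+\eta\int_0^rG(y)s_a(y)\,dy,\qquad \ell(a)=\int\big[w^*(y)-w(s_a(y),y)\big]dG(y).\tag{7}$$
By (2), $\ell(a)\asymp\int(s_a-S)^2dG$. Let $L^*=\min_AL$, which is the value of $L$ on the support. Comparison with truthful bidding gives
$$L^*\le\eta\int_0^pG(y)S(y)\,dy.\tag{8}$$

Suppose $\sigma$ is a single action $(r,q)$. Its bids have no atom, so $r>0$ and $q=S(r)$. Consider the deviation $(r-h,R/(r-h))$. It changes $s_a$ by $O(h)$, on an interval of length $O(h)$ where $s_a=S$. So $\ell$ increases by $O(h^2)$. The second term of (7) decreases by $\eta F(r)^{K-1}S(r)h+o(h)$. The deviation is profitable for small $h$, which completes the proof of Theorem 1. ∎

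## B Proofs for Subsections 3.1 and 3.2

### B.1 Proof of Lemma 1

Index values by their quantile $t=S(x)$. Let $\chi(t)$ and $P(t)$ be the weighted allocation and payment of quantile $t$ under $\beta$.

For $\lambda>0$, define $\beta^\lambda$ as follows. Quantile $t\le\min(1,\lambda)$ submits the bid that $\beta$ assigns to quantile $t/\lambda$. Any remaining quantile bids zero. For $y>0$,
$$\mathbb P(\beta^\lambda(X)\ge y)=\min\{1,\lambda\,\mathbb P(\beta(X)\ge y)\}.$$
So the reserve price is unchanged whenever $\lambda q\le1$. Zero bids earn nonnegative utility, so $\beta^\lambda$ then earns at least
$$\phi(\lambda)=\lambda\int_0^{\min(1,1/\lambda)}\big[v(\lambda t)\chi(t)-P(t)\big]dt .$$
Since $\beta$ is a best response and earns $\phi(1)$, we have $\phi(\lambda)\le\phi(1)$. The left derivative at $1$ is thus nonnegative:
$$\int_0^1\big[\rho'(t)\chi(t)-P(t)\big]dt\ge0 .$$
This is the claimed inequality.

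If $\beta=\beta_a$ with $x_0>0$, then $q<1$ and $\lambda$ may exceed $1$. Both $v(t)$ and $P(t)$ tend to $0$ as $t\to1$, so the right derivative equals the left one. It is nonpositive, which gives equality. ∎

### B.2 Proof of Theorem 2

**Part (a).** Let $\alpha=0$. By Lemma 2, a best response with $q<1$ faces a highest competing bid below $r$ with probability zero. So in any equilibrium the highest bidder almost surely clears his reserve, and the item is sold.

Let $X_{\rm win}$ be the winner's value. We compare with the Vickrey auction as Bulow and Klemperer do [13]. By Lemma 1,
$$\mathrm{Rev}\le\mathbb E\,\psi(X_{\rm win})\le V_K .$$
The last inequality is strict unless the highest value wins almost surely.

Suppose it does. For $i\ne j$, almost surely $\beta_i(x)\ge\beta_j(x')$ for almost all $x>x'$, since the other values lie below $x'$ with positive probability. By monotonicity $\beta_i\ge\beta_j$ almost everywhere, and by symmetry $\beta_i=\beta_j$. These random strategies are independent, so they are deterministic. This is a symmetric pure equilibrium, which contradicts Theorem 1.

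The bidders' total utility is $\mathbb EX_{\rm win}-\mathrm{Rev}\ge\mathbb E(S/f)(X_{\rm win})$. If $S/f$ is strictly decreasing, this exceeds their Vickrey utility $\mathbb E(S/f)(\max_iX_i)$.

**Part (b), short exploration.** Suppose there were $\alpha_n\to0$ and symmetric equilibria with $\mathrm{Rev}\ge V_K$. By Lemma 3 they are supported in $A$. Lemma 4 with $A_n=A$ gives a limit equilibrium that contradicts part (a).

For long exploration we need two lemmas, which are used again in Appendix C. Both concern a symmetric equilibrium.

**Lemma 5.** *If $|\bar F(y)-F(y)|\ge2e>0$ for some $y$, then $L^*\ge c\,e^3\max(e,F(y)-e)^{K-2}$.*

*Proof.* By (7) and Jensen's inequality, $L^*\ge\mathbb E_\sigma\ell\ge c\int(\bar F-F)^2dG$.

If $\bar F(y)\le F(y)-2e$, consider the points where $\bar F\in(F(y)-2e,F(y)-e)$. They lie to the right of $y$. If $\bar F(y)\ge F(y)+2e$, consider those where $\bar F\in(F(y)+e,F(y)+2e)$. They lie to the left of $y$. In both cases $|\bar F-F|\ge e$ on this set. Since $\bar F$ is continuous, the set has $G$-mass at least $e\max(e,F(y)-e)^{K-2}$. ∎

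**Lemma 6.** *If every action in the support has $x_0\ge z>0$, then*
$$\mathrm{Rev}-V_K\ge\eta\big[\Delta_K-CK(p-z)G(p)\big].$$

*Proof.* By the equality case of Lemma 1, action $a$ pays
$$\int\rho(s_a)\,dG+\eta\int_{y<r}\big[\rho(q)-\rho(s_a(y))\big]dG(y)=\int\rho(s_a)\,dG+\eta\int_0^{x_0}\pi'(y)G(y)\,dy .$$
Since $\bar F$ is continuous, a change of variables gives $V_K=K\int\rho(1-\bar F)\,dG$. Hence
$$\frac{\mathrm{Rev}-V_K}{K}=\eta\,\mathbb E_\sigma\int_0^{x_0}\pi'G\,dy-\int\big[\rho(\mathbb E_\sigma s_a)-\mathbb E_\sigma\rho(s_a)\big]dG .$$

On $[0,z]$ we have $G=F^{K-1}$. Also $0\le\pi'\le1$ on $[0,p]$, and $F(p)^{K-1}\le G(p)$. So the first term is at least $\eta[\Delta_K/K-(p-z)G(p)]$.

The integrand of the second term is at most $C\operatorname{Var}_\sigma(s_a)\le C\,\mathbb E_\sigma(s_a-S)^2$. Its integral is therefore at most $C\,\mathbb E_\sigma\ell$. Since $s_a\ge S$ on $[0,r)$, (7) and (8) give $\ell(a)\le\eta\int_r^pGS\,dy\le\eta(p-z)G(p)$. ∎

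**Part (b), long exploration.** Fix $K$ and take symmetric equilibria with $\alpha_n\to1$. By (8), $L^*\to0$. By Lemma 5, $\bar F\to F$ uniformly.

Let $a$ be a limit of actions $a_n$ in the supports. If $a$ were not truthful, $|s_{a_n}-S|$ would stay bounded below on some fixed subinterval of $(0,1)$. The $G$-mass of that interval stays bounded below, which contradicts $\ell(a_n)\to0$. So the smallest $x_0$ in the support tends to $p$. Lemma 6 then gives $\mathrm{Rev}>V_K$ for large $n$. ∎

### B.3 Two uniform bidders

Let $\alpha=0$. By Lemma 3, all actions have the form $(R,1)$. Let $\bar R$ be the largest $R$ in the support, and replace it by $\bar R-h$ for small $h$. The effect depends on the competing bid $y$:

- For $y<\bar R-h$, the bidder gains $h$.
- For $\bar R-h\le y<\bar R$, he now earns $w^*(y)$ and loses nothing.
- For $y\ge\bar R$, he loses $h\,(v(\bar R/y)/y-1)^++o(h)$.

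Optimality of $\bar R$ gives
$$G(\bar R)\le\int_{y(1-y)>\bar R}\Big(\frac{v(\bar R/y)}{y}-1\Big)dG(y).$$
By (3), $G(\bar R)\ge\bar R$. On the domain of integration, $G$ has density $\mathbb E_\sigma[R]/y^2\le\bar R/y^2$. Substituting $t=\bar R/y$,
$$\bar R^2\le\int_0^1\big(t(1-t)-\bar R\big)^+dt=\tfrac16(1-4\bar R)^{3/2}.$$
Hence $\bar R<b:=0.172$.

Bids increase with $R$, and all reserves are below $b$. So the price is at most $\min_i\beta_{(b,1)}(X_i)$, and
$$\mathrm{Rev}\le\tfrac13+b^2-\tfrac13b^3-\tfrac13(1-4b)^{3/2}<0.3032 .\qquad∎$$

## C Proof of Theorem 3

Take an arbitrary $\alpha$ and an arbitrary symmetric equilibrium for each $K$; this gives the uniformity. Put $d=m-\underline R$ and $\theta=F(m)/F(p)<1$.

**Step 1: $d\to0$.** Let $R'\in[\underline R,m]$. The action $(R',1)$ earns $w_{R'}(y)$ for $y\ge R'$. For $y<R'$ it earns at least $\mu-R'\ge w_{R'}(y)-R'$. A best response with $R=\underline R$ earns at most $w_{\underline R}(y)$. Hence
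$$\int(w_{R'}-w_{\underline R})\,dG\le R'G(R').\tag{9}$$

Suppose $d\ge2\delta>0$ along a subsequence. Fix $y_1>p$ with $\pi(y_1)>m-\delta$. Fix $\gamma\in(0,\delta)$ such that $\tau:=1-S(p)/(1+\gamma)<F(y_1)$. Take $R'=(1+\gamma)\underline R\le m-\delta$ and $y_0=R'/S(p)<p$. By (6),
$$G(R')\le G(y_0)\le\tau^{K-1},\qquad G(y_1)\ge F(y_1)^{K-1}.$$
The function $\rho$ increases on $[0,S(p)]$. So for $y\in[y_0,y_1]$,
$$\frac{v(R'/y)}{y}=\frac{\rho(R'/y)}{R'}\ge\frac{v(R'/y_1)}{y_1}\ge\frac{v((m-\delta)/y_1)}{y_1}=:1+\kappa>1 .$$
On this interval it follows that $w_{R'}(y)-w_{\underline R}(y)=\int_{\underline R/y}^{R'/y}(v(t)-y)\,dt\ge\kappa\gamma\underline R$. Dividing (9) by $\underline R$ gives
$$\kappa\gamma\big(F(y_1)^{K-1}-\tau^{K-1}\big)\le(1+\gamma)\tau^{K-1},$$
which is false for large $K$.

**Step 2: upper bounds on $L^*$ and $d$.** For large $K$ we have $\pi\le\underline R$ on $[0,m]$. So $G\le F^{K-1}$ there, by (6). Since $w^*(y)-w(1,y)=\int_0^yF$, formula (7) gives
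$$L^*\le L(m,1)\le\Lambda_K+\int_0^mF^{K-1}=(1+o(1))\Lambda_K.\tag{10}$$

On an interval $[p,p+c\sqrt d]$ we have $\pi\ge m-d/2$. An action with $R=\underline R$ therefore has $S-s_a\ge d/2$ there. By (6), $\bar F$ is at least $F(p)$ on this interval, and increases across it by at least $c\sqrt d-d/p$. Hence $L^*\ge c\,d^{5/2}F(p)^K$. With (10), this yields
$$d\le C\theta^{2K/5}.\tag{11}$$

**Step 3: no intermediate reserves.** Fix a small $\delta>0$. By Lemma 5 and (10), for large $K$,
$$|\bar F-F|\le2K^{-8}\quad\text{on }[m+\delta,1].\tag{12}$$

Suppose an action in the support has $r\in[m+2\delta,\,p-K^{-3}]$. By (11), $q-S(r)=(R-\pi(r))/r\ge cK^{-6}$. So $s_a-S\ge cK^{-6}$ on $[r-K^{-7},r)$. By (12), this interval has $G$-mass at least $cK^{-7}F(m+\delta/2)^{K-2}$. Thus $L^*\ge cK^{-19}F(m+\delta/2)^{K-2}$, which contradicts (10).

Call an action of the support *low* if $r\le(m+p)/2$, and *high* otherwise. Since $\delta$ was arbitrary, the following hold uniformly.

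- Low actions have $m-d\le r\le m+o(1)$. Hence $q=R/r\to1$ and $x_0\to0$.
- High actions have $r>p-K^{-3}$. Since $q\le m/r$, they have $x_0\ge p-CK^{-3}$.

**Step 4: the cost of a high action.** By (12), $G=(1+O(K^{-7}))F^{K-1}$ on $[m+\delta,1]$. Recall that $S(p)/f(p)=p$. Uniformly in $r\in[p-K^{-3},p]$,
$$\int_0^rGS\,dy\sim\frac1K\int_0^r\frac Sf\,d(F^K)\sim T_K .$$
By (7) and (8),
$$L^*\le(1+o(1))\eta T_K,\quad\text{and }L^*\sim\eta T_K\text{ if a high action exists.}\tag{13}$$

**Step 5: the cost of a low action.** Suppose low actions exist, and let $a$ be one with the largest reserve $r$. By (3), every action $a'$ in the support has $s_{a'}(r)\le S(r)$. Indeed, a low action has reserve at most $r$, and a high action has reserve value above $r$. Using (11),
$$G(r)\ge F(m-d)^{K-1}\sim F(m)^{K-1}.$$
For fixed $\delta>0$, the mass $G(m-\delta)\le F(m-\delta)^{K-1}$ is negligible in comparison.

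On $[m-\delta,r)$ we have $s_a\ge q\to1$. The integrand of $\ell(a)$ is therefore at least $\int_0^{m-\delta}F-o(1)$ there. Letting $\delta\to0$ and using (10),
$$L^*\sim\Lambda_K\quad\text{if a low action exists.}\tag{14}$$

**Step 6: proof of (b).** Let $\eta\le(1-\varepsilon)\eta_K$. By (13) and (14), all actions are high. Apply Lemma 6 with $z=p-CK^{-3}$. By (12), its error term $CK(p-z)G(p)$ is $O(K^{-2}F(p)^K)$.

On the other hand $\Delta_K\asymp F(p)^K/K$, because $\pi'(y)\asymp p-y$ on $[0,p]$. So $\mathrm{Rev}-V_K\ge(1-o(1))\eta\Delta_K$. The matching upper bound is (1).

**Step 7: in case (a), at least half of the actions shade substantially.** Let $\eta\ge(1+\varepsilon)\eta_K$. By (10) and (13), all actions are low. Let $\bar r\to m$ be the largest reserve in the support.

The interval $I=\{\pi>\underline R\}$ lies within $O(\sqrt d)$ of $p$. Every action in the support bids truthfully on $[\bar r,1]\setminus I$. On $I$,
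$$x-\beta_a(x)=\frac{(\pi(x)-R)^+}{S(x)}\le Cd.\tag{15}$$
In particular $\bar F=F$ at the endpoints of $I$. By (11), $I$ has $G$-mass at most $CK\theta^{K/5}F(p)^K$.

Let $\tilde r$ be a median of the reserve under $\sigma$, and let $y<\tilde r$. At least half of the actions have $r>y$, and these satisfy $1-s_a(y)\le1-q=o(1)$. The others satisfy $1-s_a(y)=F(y)$. By continuity,
$$G(\tilde r)\le\big(F(m)/2+o(1)\big)^{K-1}=o(\Lambda_K).$$

Now take an action of the support with $r\le\tilde r$. The range $y<r$ contributes $o(\Lambda_K)$ to its regret (7). The rest comes from $I$, where $0\le S-s_a\le C(m-R)$. By (14),
$$(1-o(1))\Lambda_K\le C(m-R)^2K\theta^{K/5}F(p)^K .$$
So with probability at least $1/2$, an action satisfies
$$m-R\ge d_0:=cK^{-1/2}\theta^{2K/5}.\tag{16}$$

**Step 8: proof of (a).** Let $X_{(2)}$ and $B_{(2)}$ be the second highest value and bid, so that $V_K=\mathbb EX_{(2)}$. The event $X_{(2)}\le\bar r$ has probability at most $KF(\bar r)^{K-1}=(F(m)+o(1))^K$. Outside it, two bids exceed every reserve, and the item sells at $B_{(2)}\le X_{(2)}$ in both stages. Hence $V_K-\mathrm{Rev}$ differs by at most $(F(m)+o(1))^K$ from
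$$Z=\mathbb E\big[(X_{(2)}-B_{(2)})\,\mathbf 1\{X_{(2)}>\bar r\}\big].$$

The integrand vanishes unless $X_{(2)}\in I$, and by (15) it is at most $Cd$. Therefore
$$Z\le CK^2d^{3/2}F(p)^K .$$

For a lower bound, consider the event on which:

- bidder 1 has value above $(1+p)/2$;
- bidder 2 draws an action satisfying (16) and has $\pi(X_2)\ge m-d_0/2$;
- all other values are below $p-1/K$.

It has probability at least $c\sqrt{d_0}\,F(p)^K$. On it, $X_{(2)}=X_2$ and $B_{(2)}\le X_2-d_0/2$ for large $K$, by (15). Therefore
$$Z\ge c\,d_0^{3/2}F(p)^K .$$

By (11) and (16), both bounds equal $(\theta^{3/5}F(p)+o(1))^K$. Since $\theta^{3/5}F(p)=F(m)^{3/5}F(p)^{2/5}>F(m)$, the error term is negligible. This proves (a). ∎
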